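\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eor}{e_{\rm or}}
\newcommand{\est}{e_{\rm stat}}
\newcommand{\epo}{e_{\rm poly}}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}
\title{\bf Nonparametric regression without design points:\\ how many networks does the oracle rate require?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ networks with sparsity parameter $\rho$ on the same $n$ nodes, generated by a smooth multi-graphon with latent nodal positions and known, equally spaced network positions. We ask how large $m$ must be before edge probabilities can be estimated as well as by an oracle that regresses on the true positions. We answer this for Sobolev classes of integer orders $\alpha$ in the nodal variables and $\beta$ in the network variable, not both one. Positions are drawn from an unknown bounded density, and no identifiability condition is imposed. For replicated networks with $m\ge3$ and $m\rho\asymp n^\gamma$, $0\le\gamma\le2\alpha$, the oracle rate is attainable up to logarithms exactly when $\gamma\ge\alpha-1$. It is attainable in polynomial time when $\gamma\ge(3\alpha-1)/2$ and, under the planted clique conjecture, only then. We also determine the exponent of the best polynomial-time rate throughout this range, and over the corresponding range for heterogeneous networks, where the lower bound assumes the hypergraph version of the conjecture. Our estimator imitates local polynomial regression of any order without estimating the positions.
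\end{abstract}

\section{Introduction}
Many studies record a network on one set of nodes repeatedly, for example on successive days or for different subjects. A nonparametric description of such data is the multi-graphon model of Chandna and Maugis~\cite{CM}. Nodes $i$ and $j$ are joined in network $l$ with probability $\rho f(x_i,x_j;z_l)$, where the nodal positions $x_i$ are latent and $z_l$ is the position of the network. For $z_l=l/m$ this is a dynamic graphon model~\cite{Pensky}, and when $f$ does not depend on $z$ the networks are replicates. If the $x_i$ were observed, estimating $f$ would be a textbook regression problem. The proposal of~\cite{CM} is that a large enough collection of networks returns us to that problem: one embeds the nodes, and then applies any standard smoother. The oracle property stated there concerns averages over nodes and networks. It leaves open how many networks are needed for the regression itself to reach the oracle's mean squared error.

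For one dense network, not knowing the design changes the minimax rate once the smoothness $\alpha$ reaches one~\cite{GLZ}; see~\cite{KTV,Pensky} for sparse and dynamic networks. The estimators in these papers search over all partitions of the nodes. Among efficient methods, singular value thresholding~\cite{Chatterjee} has the slower rate $n^{-2\alpha/(2\alpha+1)}$~\cite{Xu}. Block and neighborhood averages~\cite{ACC,ZLZ}, including recent versions for multiple networks~\cite{HHJL,GLWZ,SO}, are locally constant fits, and their guarantees do not improve with smoothness beyond one. Efficient polynomial fits have been analyzed under monotonicity~\cite{LW}, and recovery of positions under shape constraints~\cite{GIV}. In the other direction, Luo and Gao~\cite{LG} give lower bounds for low-degree polynomials of a single network, of order $n^{-(2\alpha+1)/(2\alpha+2)}$ for H\"older graphons.

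The difficulty is that smoothness does not make the positions identifiable. The curve $x\mapsto f(x,\cdot\,;\cdot)$ may stop, cross itself or retrace its path. Our starting point is that a local polynomial fit needs much less than the positions. It only uses the fact that each node's connection profile is nearly a bounded linear combination of $\alpha$ nearby profiles. Such relations can be checked directly with two independent groups of networks. We select a small number of them greedily and use their coefficients as the design matrix of a regression. At coarse resolutions we replace this design by a spectral one. Theorem~\ref{th:upper} bounds the risk of the resulting estimator.

We then show that its exponent cannot be improved by any polynomial-time algorithm, assuming that planted cliques are hard to detect (Theorem~\ref{th:hard}). This gives two thresholds for the number of networks, one at which the oracle rate becomes possible and a later one at which it becomes computable. For replicated networks they are
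\[
m\rho\asymp n^{\alpha-1}\qquad\text{and}\qquad m\rho\asymp n^{(3\alpha-1)/2}.
\]
Corollary~\ref{cor} gives both thresholds for heterogeneous networks, for which we assume hardness of planted cliques in hypergraphs. All results concern the classes and the range of $m\rho$ specified in Section~\ref{sec:model}. To our knowledge, no efficient estimator was known to reach the oracle rate for $\alpha>1$ from smoothness alone, except when $m$ is so large that each pair of nodes can be treated separately. Nor do we know of an earlier tight lower bound for smooth graphon estimation derived from planted clique.

Several ingredients are borrowed. Inner products across two groups of networks come from~\cite{ACC,CM}, and debiased Gram matrices are used for multi-layer spectral clustering in~\cite{LL}. Writing a point as a combination of other points underlies~\cite{RS,EV}, and our greedy selection is analyzed as in~\cite{NWF}. In the reduction, the passage to Gaussian data follows~\cite{MW}. Gaussian cloning and the spreading of a clique by signed linear maps follow~\cite{BBH,BB}. Hiding an unknown clique among cliques planted by the reduction is an idea of~\cite{KVWX}.

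\section{Model elicitation}\label{sec:model}
\begin{Definition}[Smooth multi-graphon]
For integers $\alpha,\beta\ge1$, let $\mathcal F(\alpha,\beta)$ consist of the functions $f:[0,1]^3\to[0,1]$ with $f(x,y;z)=f(y,x;z)$ that have continuous derivatives up to order $\alpha$ in $x$ and up to order $\beta$ in $z$, and satisfy
\[
\|\partial_x^\alpha f\|_{L^2}\le1,\qquad \|\partial_z^\beta f\|_{L^2}\le1 .
\]
We write $\beta=\infty$ for the replicated case, in which $f$ does not depend on $z$. We put $a=1/\alpha$ and $b=1/\beta$.
\end{Definition}

\begin{Definition}[Sampling model]
The positions $x_1,\dots,x_n$ are i.i.d.\ with an unknown density $p\le2$ on $[0,1]$, and $z_l=l/m$. Given the positions, the $A_{ijl}=A_{jil}$, for $i<j$ and $l\in[m]$, are independent $\mathrm{Bernoulli}\big(\rho f(x_i,x_j;z_l)\big)$ variables, with $\rho\in(0,1]$ known. The maximal risk of an estimator $\hat f=(\hat f_{ij})$ is
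\[
\mathcal R(\hat f)=\sup_{f\in\mathcal F(\alpha,\beta),\ p\le2}\ \E\,\frac1{n^2}\sum_{i<j}\int_0^1\big(\hat f_{ij}(z)-f(x_i,x_j;z)\big)^2dz .
\]
\end{Definition}

Write $s=m\rho$. Throughout, $n\to\infty$, $m$ is at most polynomial in $n$, and
\begin{equation}\label{regime}
(\alpha,\beta)\ne(1,1),\qquad s\asymp n^\gamma,\qquad \frac{b}{1+a}\le\gamma\le\frac{2+b}{a}.
\end{equation}
At the lower end of this range, a pair of nodes has about one edge within the oracle's bandwidth in $z$. At the upper end, the oracle's bandwidth in $x$ is $1/n$, so it gains nothing by pooling nodes. For replicated networks the range is $0\le\gamma\le2\alpha$.

Our rates have the form $n^{-e}$, with the exponents
\begin{gather*}
\eor=\frac{2(2+\gamma)}{2+2a+b},\qquad
e_*=\max\Big\{\frac{4(1+\gamma)}{4+2a+b},\ \frac{2+4\gamma}{4+b}\Big\},\\
\est=\min\{\eor,\,1+\gamma\},\qquad \epo=\min\{\eor,\,e_*\}.
\end{gather*}
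To interpret them, note that squared bias $n^{-e}$ calls for $K=n^{ae/2}$ intervals in $x$ and $L=n^{be/2}$ intervals in $z$. With these choices,
\begin{equation}\label{balance}
\frac{K^2L}{n^2s}\lesssim n^{-e}\iff e\le\eor,\qquad\qquad
\frac{\min(K,\sqrt n)\sqrt L}{ns}\lesssim n^{-e}\iff e\le e_*,
\end{equation}
and the two sides are of the same order at $e=\eor$ and $e=e_*$ respectively.

\begin{Remark}[Conventions]
Constants in $\lesssim$ do not depend on $n$, $f$ or $p$. When $\beta=\infty$ we take $L=1$ and read $L^{-\beta}$ and $m^{-\beta}$ as zero. A polynomial-time estimator may be randomized, and returns piecewise polynomial functions $\hat f_{ij}$. The sequences $m$ and $\rho$ are assumed computable in polynomial time. As usual, we ignore rounding in linear algebra and in sampling, which can be made exponentially small.
\end{Remark}

\section{Design estimation without embedding}\label{sec:design}
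In this section $m\ge3$, $K\le n$ and $L\lesssim s$. We fix disjoint lists $I$ and $J$ of $n_1=\lfloor n/2\rfloor$ nodes, and work with the block $I\times J$, whose entries are conditionally independent.

\subsection{From distances to linear relations}
We first turn the edges of each pair into three independent functions of $z$. For $t=1,2,3$ let $\Lambda_t=\{l\in[m]:l\equiv t \bmod 3\}$. If $\beta<\infty$, cut $[0,1]$ into $\lfloor m/(3\beta+3)\rfloor$ equal intervals. On each of them, interpolate a vector $y=(y_l)$ by a polynomial of degree less than $\beta$, at the first $\beta$ points $z_l$ with $l\in\Lambda_t$. If $\beta=\infty$, take the average of $y$ over $\Lambda_t$. In either case call the resulting function $\mathcal I_ty$.

Let $V$ be the space of piecewise polynomials of degree less than $\beta$ on $L$ equal intervals, or the constants if $\beta=\infty$. Let $\Pi$ be the $L^2$ projection on $V$, and set
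\[
Y^t_{ij}=\Pi\,\mathcal I_t(A_{ij\cdot}/\rho),\qquad \theta_{ij}=\Pi f(x_i,x_j;\cdot).
\]
The rows $Y_i^t$ and $\theta_i$ belong to $\mathcal H=V^J$, with inner product $\langle u,u'\rangle=n_1^{-1}\sum_j\int u_ju_j'$. For $c\in\R^I$ write $\theta_c=\sum_ic_i\theta_i$, and likewise for other arrays. Our basic statistic is the quadratic form
\[
\hat Q(c)=\langle Y^1_c,Y^2_c\rangle .
\]
For replicated networks and $c$ a difference $\mathbf e_i-\mathbf e_k$ of coordinate vectors, this is the type of distance estimator used in~\cite{ACC,CM}. The next result shows that $\hat Q(c)$ is especially accurate when $\theta_c$ is small and $c$ is sparse. Put
\[
\eta=\frac{\sqrt L\,\log^3n}{s\sqrt n}.
\]

\begin{Proposition}\label{pr:form}
There is a positive semidefinite matrix $D$, determined by $f$ and the positions, with $\E\tr D\lesssim nm^{-2\beta}$, such that the following holds. For every $C_0$ there is $C$ such that, with probability at least $1-n^{-C_0}$, all $c\in\R^I$ satisfy
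\[
\big|\hat Q(c)-\|\theta_c\|^2\big|\le\tfrac12\|\theta_c\|^2+C\,c^\top Dc+C\eta_c|c|^2 .
\]
Here $\eta_c=\eta$ if $c$ has at most $\alpha+1$ nonzero entries, and $\eta_c=\sqrt n\,\eta$ otherwise.
\end{Proposition}

\subsection{Local and spectral designs}
For a tuple of anchor nodes $T=(k_1,\dots,k_\alpha)\in I^\alpha$ and a node $i\in I$, define
\begin{equation}\label{cost}
\mathrm{cost}(i,T)=\min_{w\in[-1,1]^\alpha}\hat Q\Big(\mathbf e_i-\sum_{r=1}^\alpha w_r\mathbf e_{k_r}\Big)_+ .
\end{equation}
This is a quadratic problem in fixed dimension, solved by examining the faces of the cube. For a set $\mathcal T$ of tuples, let $\Psi(\mathcal T)=\sum_{i\in I}\min_{T\in\mathcal T}\mathrm{cost}(i,T)$.

\begin{algorithm}[ht]
\KwIn{The form $\hat Q$ and a resolution $K$}
\KwOut{An orthogonal projection $P$ on $\R^I$}
Start with one arbitrary tuple in $\mathcal T$. Then, $\lceil4K\log(nm)\rceil$ times, add the tuple that decreases $\Psi$ the most\;
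Assign each node $i$ to its cheapest tuple in $\mathcal T$, with minimizing coefficients $w_i$ in~\eqref{cost}\;
Form a matrix $X$ with $\alpha$ columns per tuple, whose $i$th row is $w_i$ in the columns of the assigned tuple and zero elsewhere\;
Return the projection on the column space of $X$\;
\caption{Local design.}\label{alg:local}
\end{algorithm}

The \emph{spectral design}, used for $K\le\sqrt n$, is the projection on the eigenvectors belonging to the $2\alpha K$ largest eigenvalues of the symmetric matrix of $\hat Q$. For any projection $P$ on $\R^I$, write $\mathrm{bias}(P)=n_1^{-1}\sum_i\|\theta_i-(P\theta)_i\|^2$.

\begin{Proposition}\label{pr:design}
The local design has rank $O(K\log n)$ and satisfies
\[
\E\,\mathrm{bias}(P)\lesssim K^{-2\alpha}+\eta+nm^{-2\beta}.
\]
The spectral design has rank $O(K)$ and satisfies
\[
\E\,\mathrm{bias}(P)\lesssim K^{-2\alpha}+K\eta/\sqrt n+m^{-2\beta}.
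\]
\end{Proposition}

The term $K^{-2\alpha}$ is the squared bias of a piecewise polynomial fit on the true positions. The tuples chosen by Algorithm~\ref{alg:local} need not consist of nodes that are close in $[0,1]$. Any valid linear relation serves equally well, which is why identifiability is not needed.

\section{Multi-graphon estimation}
The estimator is least squares on the estimated designs, using the third group of networks.

\begin{algorithm}[ht]
\KwIn{The networks, and the parameters $\rho,\alpha,\beta,\gamma$}
\KwOut{Functions $\hat f_{ij}$ for $(i,j)\in I\times J$}
Set $K=\lceil n^{a\epo/2}\rceil$ and $L=\lceil n^{b\epo/2}\rceil$, and compute $Y^1,Y^2,Y^3$\;
From $Y^1,Y^2$ compute the spectral design $P$ if $K\le\sqrt n$, and the local design otherwise\;
Compute a design $P'$ on $\R^J$ in the same way from the transposed arrays\;
Return $\hat f_{ij}=\sum_{i',j'}P_{ii'}Y^3_{i'j'}P'_{j'j}$\;
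\caption{Multi-graphon estimator on a block.}\label{alg:main}
\end{algorithm}

To estimate a given pair $(i,j)$, we run Algorithm~\ref{alg:main} with $i$ and $j$ put at uniformly random places of $I$ and $J$. Since the nodes are exchangeable, the expected error for this pair equals the expected average error over a block.

\begin{Theorem}\label{th:upper}
Under~\eqref{regime} and for $m\ge3$, this estimator runs in polynomial time and satisfies $\mathcal R(\hat f)\lesssim n^{-\epo}\log^3n$.
\end{Theorem}

For replicated networks the bound reads, up to the logarithmic factor,
\begin{equation}\label{replicated}
(n^2m\rho)^{-\frac{\alpha}{\alpha+1}}+\min\Big\{(nm\rho)^{-\frac{2\alpha}{2\alpha+1}},\ \frac1{m\rho\sqrt n}\Big\}.
\end{equation}
The last quantity is the square root of the parameter $(\rho^2m^2n)^{-1}$ that appears in the conditions of~\cite{CM}. Here it bounds the extra risk caused by the missing design, whatever the smoothness.

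\section{Best possible performance}
\subsection{Unrestricted estimators}
We first record two benchmarks, which follow from standard arguments of the kind used in~\cite{GLZ,KTV,Pensky}.

\begin{Theorem}\label{th:stat}
Assume~\eqref{regime} and $m\ge3$. If the positions are observed, then $\inf_{\hat f}\mathcal R(\hat f)\asymp n^{-\eor}$. If they are latent, then
\[
n^{-\est}\lesssim\inf_{\hat f}\mathcal R(\hat f)\lesssim n^{-\est}\log n .
\]
Both lower bounds hold for every $m\ge1$.
\end{Theorem}

\subsection{Polynomial-time estimators}
\begin{Definition}[Hypothesis $\mathrm{PC}_d$]
Consider the $d$-uniform hypergraph on $N$ vertices in which each hyperedge is present independently with probability $1/2$. Under the alternative, a clique is added on a uniformly random set of $k_N$ vertices, where $k_N\le N^{1/2-\varepsilon}$ for some $\varepsilon>0$. The hypothesis is that no randomized polynomial-time test has both error probabilities tending to zero along an infinite sequence of $N$.
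\end{Definition}

Hypothesis $\mathrm{PC}_2$ is the planted clique conjecture~\cite{MW,BBH}. For $d\ge3$ it is the hypergraphic planted clique conjecture~\cite{LZ}.

\begin{Theorem}\label{th:hard}
Assume~\eqref{regime} and $m\ge1$. Assume $\mathrm{PC}_2$ if $\beta=\infty$, and $\mathrm{PC}_d$ for every fixed $d\ge2$ if $\beta<\infty$. Then for every polynomial-time estimator and every $\varepsilon>0$, we have $\mathcal R(\hat f)\ge n^{-\epo-\varepsilon}$ for all large $n$.
\end{Theorem}

One clique affects too few pairs to matter for the risk. The reduction therefore spreads it over about $n/K$ nodes, by making each new node a random signed combination of old vertices. It then adds $K-1$ groups of its own with the same law. An estimator cannot tell which group came from the input, so an estimator that is accurate on average reveals the clique.

Solving $1+\gamma\ge\eor$ and $e_*\ge\eor$ for $\gamma$ now answers the question in the title.

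\begin{Corollary}\label{cor}
Assume~\eqref{regime} and $m\ge3$, and put
\[
\gamma_{\rm stat}=\frac2{2a+b}-1,\qquad
\gamma_{\rm poly}=\min\Big\{\frac4{2a+b},\ \frac{6-2a+b}{4a+b}\Big\}.
\]
\begin{enumerate}
\item If $\gamma<\gamma_{\rm stat}$, every estimator misses the oracle rate by a power of $n$.
\item If $\gamma_{\rm stat}\le\gamma<\gamma_{\rm poly}$, some estimator attains the oracle rate up to $\log n$. Under the hypotheses of Theorem~\ref{th:hard}, every polynomial-time estimator misses it by a power of $n$.
\item If $\gamma\ge\gamma_{\rm poly}$, the estimator of Theorem~\ref{th:upper} attains it up to $\log^3n$.
\end{enumerate}
\end{Corollary}

For twice differentiable graphons and replicated networks, the thresholds for $m\rho$ are $n$ and $n^{5/2}$. For heterogeneous networks with $\alpha=\beta=2$ they are $n^{1/3}$ and $n^{11/5}$. In the replicated case they do not depend on measuring smoothness in $L^2$.

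\begin{Corollary}\label{cor:holder}
For $\beta=\infty$, Corollary~\ref{cor} also holds for the H\"older-type class defined by $\sup|\partial_x^\alpha f|\le1$, with the same thresholds $\alpha-1$ and $(3\alpha-1)/2$.
\end{Corollary}

\begin{Remark}[A single network]
Take $m=\rho=1$ and $\beta=\infty$ in Theorem~\ref{th:hard}. Under the planted clique conjecture, no polynomial-time estimator improves on $n^{-2\alpha/(2\alpha+1)}$ by a power of $n$ over our Sobolev class. This is the rate obtained for singular value thresholding in~\cite{Xu}.
\end{Remark}

\section{Conclusion}
With enough networks, multi-graphon estimation has the accuracy of nonparametric regression even when the design points cannot be recovered. Linear relations among the nodes replace the design. Under planted clique hypotheses, the resulting exponent is the best available in polynomial time throughout the range~\eqref{regime}.

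Several questions remain. The hard instances use a non-uniform density, and we have not proved Theorem~\ref{th:hard} for exactly uniform positions. For H\"older classes we obtain the two replicated thresholds, but not the whole polynomial-time rate. Sparser samples, unknown smoothness and noisy network covariates are not treated. Finally, Algorithm~\ref{alg:local} examines of order $n^\alpha$ tuples, so a faster search would be needed in applications.

\appendix
\section{Proofs}
We use Taylor's formula in the following form. On an interval of length $\ell$, if $q$ is the Taylor polynomial of $g$ of degree $k-1$ at the left endpoint, then
\begin{equation}\label{taylor}
\sup|g-q|^2\le\ell^{2k-1}\int|g^{(k)}|^2 ,
\end{equation}
with the supremum and the integral over that interval. Write $\mathcal I_ty=\sum_{l\in\Lambda_t}y_lh_l$. For $\beta<\infty$, the $h_l$ are uniformly bounded and have supports of length $O(1/m)$ with bounded overlap. For $\beta=\infty$ they equal $1/|\Lambda_t|$. In both cases
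\begin{equation}\label{weights}
\sum_l\Big(\int gh_l\Big)^2\lesssim\frac{\|g\|_2^2}m,\qquad\Big|\int gh_l\Big|\lesssim\frac{\|g\|_\infty}m .
\end{equation}
Let $f_{ij}=f(x_i,x_j;\cdot)$. Both $\mathcal I_t$ and $\Pi$ reproduce polynomials locally, so~\eqref{taylor} and $p\le2$ give
\begin{equation}\label{timebias}
\E\|\mathcal I_tf_{ij}-f_{ij}\|_2^2\lesssim m^{-2\beta},\qquad \E\|\Pi f_{ij}-f_{ij}\|_2^2\lesssim L^{-2\beta}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pr:form}]
Write $Y^t=\theta+B^t+Z^t$, where $\theta+B^t$ is the mean given the positions. Define $D$ by $c^\top Dc=\|B_c^1\|^2+\|B^2_c\|^2$. Its expected trace is bounded by~\eqref{timebias}. Now condition on the positions. In this proof, ``with high probability'' means outside an event of probability $n^{-C'}$, with $C'$ as large as we wish.

Put $\sigma=(ns)^{-1/2}$. For a unit vector $u\in\mathcal H$,
\[
\langle u,Z_i^t\rangle=\frac1{n_1\rho}\sum_{j\in J}\sum_{l\in\Lambda_t}(A_{ijl}-\E A_{ijl})\int u_jh_l .
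\]
By~\eqref{weights} the variance is $O(\sigma^2)$. Since $\|u_j\|_\infty\lesssim\sqrt L\|u_j\|_2\lesssim\sqrt{nL}$ and $L\lesssim s$, each term is $O(\sigma)$. Bernstein's inequality gives
\begin{equation}\label{tail}
\mathbb P\big(|\langle u,Z_i^t\rangle|>C\sigma y\big)\le2e^{-y},\qquad y\ge1 .
\end{equation}
Suppose that independent vectors $\xi_i$, $i\in I$, in a space of dimension $q\le n^{O(1)}$ satisfy~\eqref{tail} with $\sigma'$ in place of $\sigma$. Then, with high probability,
\begin{equation}\label{vectors}
\max_i\|\xi_i\|^2\lesssim\sigma'^2q\log^2n,\qquad \sup_{|c|=1}\|\xi_c\|^2\lesssim\sigma'^2(n+q)\log^3n .
\end{equation}
The first bound follows coordinate by coordinate. The second is the matrix Chernoff inequality~\cite[Theorem 1.1]{Tropp} for the matrices $\xi_i\xi_i^\top$, set to zero when the first bound fails. Their means have norm $O(\sigma'^2)$.

We first bound $\langle Z_c^1,Z_c^2\rangle$. As $\dim\mathcal H\lesssim nL$, \eqref{vectors} gives $\|Z_i^1\|^2\lesssim\sigma^2nL\log^2n$ and $\|Z^1_c\|^2\lesssim\sigma^2nL\log^3n\,|c|^2$. Condition on $Z^1$. By~\eqref{tail}, with high probability every entry of the matrix $(\langle Z_i^1,Z_k^2\rangle)_{i,k}$ is $O(\sigma^2\sqrt{nL}\log^2n)=O(\eta)$. Its columns are independent and satisfy~\eqref{tail} with $\sigma'^2\lesssim\sigma^4nL\log^3n$. By~\eqref{vectors}, its operator norm is $O(\sigma^2n\sqrt L\log^3n)=O(\sqrt n\,\eta)$. Hence $|\langle Z_c^1,Z_c^2\rangle|\lesssim\eta_c|c|^2$ for all $c$.

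Next consider $\langle\theta_c+B_c^1,Z_c^2\rangle$. If $c$ is supported in $S\subset I$, we may replace each $Z_i^2$ by its projection on the span of $\{\theta_k+B^1_k:k\in S\}$. For $S=I$, \eqref{vectors} bounds the squared norm of the projected $Z_c^2$ by $C\sigma^2n\log^3n\,|c|^2\lesssim\sqrt n\,\eta|c|^2$. For $|S|\le\alpha+1$, a union bound over $S$ gives $C\sigma^2\log^2n\,|c|^2\lesssim\eta|c|^2$. Thus
\[
|\langle\theta_c+B_c^1,Z_c^2\rangle|\lesssim(\|\theta_c\|+\|B^1_c\|)\sqrt{\eta_c}\,|c|,
\]
and the same holds with the superscripts exchanged. Expand $\hat Q(c)$, and apply $xy\le\epsilon x^2+y^2/\epsilon$ with a small constant $\epsilon$ to each cross term containing $\|\theta_c\|$. This gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:design}]
Since $\mathrm{bias}(P)\le1$, it is enough to work on the event of Proposition~\ref{pr:form}. Cut $[0,1]$ into equal intervals $U_1,\dots,U_K$. By~\eqref{taylor}, there is an $\mathcal H$-valued polynomial $q_k$ of degree less than $\alpha$ such that, whenever $x_i\in U_k$,
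\[
\|\theta_i-q_k(x_i)\|^2\le\Gamma_k:=\frac{K^{1-2\alpha}}{n_1}\sum_{j\in J}\int_0^1\!\!\int_{U_k}|\partial_x^\alpha f(x,x_j;z)|^2dx\,dz .
\]
Let $\Gamma=\sum_k\Gamma_k\,\#\{i\in I:x_i\in U_k\}$. The positions in $I$ and $J$ are independent and $p\le2$, so
\begin{equation}\label{Gamma}
\E\Gamma\le4n_1K^{-2\alpha}.
\end{equation}

\emph{Local design.} We exhibit a good set $\mathcal T^*$ of at most $K$ tuples, one for each occupied interval. If $U_k$ contains at least $\alpha$ nodes of $I$, choose $\alpha$ of them with the largest absolute Vandermonde determinant. It is nonzero almost surely. The Lagrange interpolation weights at any node in $U_k$ are ratios of Vandermonde determinants, so they lie in $[-1,1]$. They reproduce $q_k$. The corresponding vector $c$ in~\eqref{cost} therefore satisfies $\|\theta_c\|^2\le(\alpha+1)^2\Gamma_k$. If $U_k$ contains fewer nodes, take a tuple listing all of them, so that $c=0$ is available. Proposition~\ref{pr:form} gives
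\[
\Psi(\mathcal T^*)\lesssim\Gamma+n\tr D+n\eta .
\]
For any $\mathcal T$, considering each node separately shows that
\[
\sum_{T\in\mathcal T^*}\big(\Psi(\mathcal T)-\Psi(\mathcal T\cup\{T\})\big)\ge\Psi(\mathcal T)-\Psi(\mathcal T^*).
\]
Each greedy step thus multiplies $(\Psi(\mathcal T)-\Psi(\mathcal T^*))_+$ by at most $1-1/K$. The initial value is $O(n/\rho^2)=O(nm^2)$, so the final excess is $O(n\eta)$.

Let $c(i)$ be the vector in~\eqref{cost} selected for node $i$. Proposition~\ref{pr:form}, now used in the other direction, yields
\[
\sum_i\|\theta_{c(i)}\|^2\le2\Psi(\mathcal T)+Cn(\tr D+\eta)\lesssim\Gamma+n\tr D+n\eta .
\]
The array with rows $\theta_i-\theta_{c(i)}$ is $X$ times the array of anchor rows, so it is fixed by $P$. Hence $n_1\mathrm{bias}(P)\le\sum_i\|\theta_{c(i)}\|^2$. Taking expectations proves the first bound.

\emph{Spectral design.} Let $G=(\langle\theta_i,\theta_k\rangle)_{i,k}$, let $\hat G$ be the symmetric matrix of $\hat Q$, and put $r=\alpha K$ and $\tau=\sqrt n\,\eta$. List eigenvalues in decreasing order. The vectors $q_k(x_i)$ span a space of dimension at most $r$, so $\sum_{k>r}\lambda_k(G)\le\Gamma$. Proposition~\ref{pr:form} gives
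\[
\hat G\preceq C(G+D+\tau\,\mathrm{Id}),\qquad G\preceq2\hat G+C(D+\tau\,\mathrm{Id}).
\]
From the first inequality,
\[
r\lambda_{2r+1}(\hat G)_+\lesssim\sum_{k>r}\lambda_k(G+D)+r\tau\le\Gamma+\tr D+r\tau .
\]
Put $G'=(\mathrm{Id}-P)G(\mathrm{Id}-P)$. By the second inequality, its $r$ largest eigenvalues sum to at most $2r\lambda_{2r+1}(\hat G)_++C\tr D+Cr\tau$. The others sum to at most $\Gamma$, because $\lambda_k(G')\le\lambda_k(G)$. So $n_1\mathrm{bias}(P)=\tr G'\lesssim\Gamma+\tr D+r\tau$, which proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
There are polynomially many tuples and greedy steps, so the running time is polynomial. Put $\delta=n^{-\epo/2}$. Since $\epo\le\eor$, \eqref{regime} implies $K\le n$ and $L\lesssim s\le m$.

Given the positions, the $Z^3_{ij}$ are centered, independent, and independent of $(P,P')$. By~\eqref{weights}, $\E\|Z^3_{ij}\|_2^2\lesssim L/s$. Use $\theta-P\theta P'=(\theta-P\theta)+P(\theta-\theta P')$ and~\eqref{timebias}. The expected average error on the block is then at most a constant times
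\begin{equation}\label{risk}
L^{-2\beta}+\E\,\mathrm{bias}(P)+\E\,\mathrm{bias}(P')+\frac{L\,\E[\operatorname{rank}P\operatorname{rank}P']}{n^2s}.
\end{equation}
By Proposition~\ref{pr:design} and~\eqref{balance}, this is $O(\delta^2\log^3n)$, apart from the term $nm^{-2\beta}$ that appears when $K>\sqrt n$ and $\beta<\infty$. In that case $\delta\lesssim n^{-\alpha/2}$, and~\eqref{balance} gives $m\ge s\gtrsim n^{-1/2}\delta^{-2-b/2}$. Therefore
\[
m\delta^b\gtrsim n^{\alpha(1-b/4)-1/2}\ge n^{b/2},
\]
where the last step uses $(\alpha,\beta)\ne(1,1)$. It follows that $nm^{-2\beta}\lesssim\delta^2$.
\end{proof}

Fix a smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. We call its rescaling to an interval the \emph{bump} of that interval. Let $\chi_1,\dots,\chi_L$ be the bumps of the $L$ equal intervals in $z$. When $L=1$, take $\chi_1\equiv1$ instead.

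\begin{proof}[Proof of Theorem~\ref{th:stat}]
Put $\delta=n^{-\eor/2}$, $K=\lfloor\delta^{-a}/100\rfloor$ and $L=\lceil\delta^{-b}\rceil$. Then $K\le n/100$, $L\lesssim s$ and $K^2L/(n^2s)\asymp\delta^2$.

\emph{Upper bounds.} With known positions, let $P$ and $P'$ project on piecewise polynomials evaluated at those positions. Then~\eqref{Gamma} and~\eqref{risk} give risk $O(\delta^2)$.

With latent positions, let $\mathcal G$ consist of the arrays $q(\xi_i,\xi_j;\cdot)$ truncated to $[0,1]$. Here $q$ is piecewise polynomial on the $K\times K\times L$ grid, of degree less than $\alpha$ in $x$ and in $y$, and in $V$ as a function of $z$. Its coefficients in local coordinates are bounded by a large constant. These coefficients and the $K\xi_i$ are multiples of $n^{-C}$, for a large integer $C$. Then $\log|\mathcal G|\lesssim(K^2L+n)\log n$.

Let $\|\cdot\|$ be the norm in the definition of the risk. Projecting $f$ and rounding gives, by~\eqref{taylor}, an element $g^*\in\mathcal G$ depending only on $f$ and the positions, with $\E\|g^*-(f_{ij})\|^2\lesssim\delta^2$. Let $\tilde Y_{ij}=\mathcal I_1(A_{ij\cdot}/\rho)$ have conditional mean $\tilde f_{ij}$, and let $\hat g$ minimize $\|g-\tilde Y\|$ over $\mathcal G$. Then
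\[
\|\hat g-\tilde f\|^2\le\|g^*-\tilde f\|^2+2\langle\hat g-g^*,\tilde Y-\tilde f\rangle .
\]
Put $v=(K^2L+n)\log n/(n^2s)$. By~\eqref{weights}, Bernstein's inequality and a union bound, the inner product is $O(\|\hat g-g^*\|\sqrt v+v)$ outside an event of probability $n^{-C}$. With~\eqref{timebias}, the risk of $\hat g$ is $O(\delta^2+v)$, as required.

\emph{Lower bounds.} Take $p$ uniform, and let $\psi_k$ be the bump of $U_k$. For signs $\omega$ and a small constant $c_0$, the functions
\[
f_\omega=\tfrac12+c_0\delta\sum_{k<k'}\sum_{r\le L}\omega_{kk'r}\{\psi_k(x)\psi_{k'}(y)+\psi_{k'}(x)\psi_k(y)\}\chi_r(z)
\]
belong to $\mathcal F(\alpha,\beta)$. Call $U_k$ good if it contains at most $2n/K$ nodes, with at least $n/(4K)$ in its middle half. By Chebyshev's inequality this has probability at least $0.9$. Condition on the positions. If $U_k$ and $U_{k'}$ are good, flipping $\omega_{kk'r}$ changes the law of the data by Kullback--Leibler divergence $O(\delta^2n^2s/(K^2L))=O(1)$. It changes the target by squared distance of order $\delta^2/(K^2L)$. Different signs affect disjoint sets of triples $(i,j,z)$. Assouad's argument~\cite[Section 2.7]{Tsybakov}, averaged over the positions, gives risk $\gtrsim\delta^2$ even when they are observed.

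For latent positions, take also $f=(1+x+y)/4$ and reveal every position except $x_i$. Estimating $f_{ij}$ then amounts to estimating $x_i$. Values of $x_i$ at distance $(ns)^{-1/2}$ give laws with bounded divergence. Averaging the two-point bound over $x_i$ gives risk $\gtrsim1/(ns)$.
\end{proof}

The next proposition contains the reduction.

\begin{Proposition}\label{pr:reduction}
Fix a rational $k\in(0,1/2]$, a rational $\varepsilon\in(0,1/8)$, and integers $d_1\ge1$, $d_2\ge0$ with $d_2/d_1\le\gamma$. Put $d=2d_1+d_2$ and
\[
K=\lfloor n^k\rfloor,\qquad N=\lfloor n^{1/d_1}\rfloor,\qquad L=N^{d_2},\qquad
\Delta=\frac{K\sqrt L}{ns}\cdot\frac{(n^2L)^{-\varepsilon}}{\log^{10}n}.
\]
There is a family of smooth multi-graphons $f$ and densities $p\le2$ with
\[
\|\partial_x^\alpha f\|_{L^2}^2\lesssim K^{2\alpha}\Delta,\qquad\|\partial_z^\beta f\|_{L^2}^2\lesssim L^{2\beta}\Delta\quad(\beta<\infty),
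\]
over which, under $\mathrm{PC}_d$, every polynomial-time estimator has maximal risk $\gtrsim\Delta$. If $d_2=0$, these $f$ do not depend on $z$ and satisfy $\sup|\partial_x^\alpha f|^2\lesssim K^{2\alpha+1}\Delta$.
\end{Proposition}

\begin{proof}
Set $\kappa=\lfloor N^{1/2-\varepsilon}\rfloor$, $n_0=N^{d_1}\asymp n$, $v_0=\lceil2/k\rceil$, $\mu=1/\log N$, and
\[
M=\Big\lfloor\frac{n_0}{4v_0K\kappa^{d_1}}\Big\rfloor,\qquad
R=\Big\lceil\frac sL\log^2n\Big\rceil,\qquad
\lambda=\frac{\mu}{\sqrt2M\log^3n},\qquad\zeta=\frac\lambda{\sqrt R}.
\]
Then $M\gtrsim n^\varepsilon$, $L\lesssim s$ and $\zeta\to0$. Since $\kappa^d\asymp(n^2L)^{1/2-\varepsilon}$,
\begin{equation}\label{energy}
\zeta^2\kappa^{d_2}/(KL)\asymp\Delta .
\end{equation}

\emph{The family.} Call a list of $d$ integers admissible if each is within $\kappa^{2/3}$ of $\kappa$. Given such a list, let $k_1,k_2,k_3$ be the products of its first $d_1$, next $d_1$ and last $d_2$ entries, an empty product being one. For a side $o\in\{1,2\}$, let $\nu_o$ be the law of a sum of $M$ independent variables, each equal to $+1$ or $-1$ with probability $k_o/(2n_0)$ apiece and to zero otherwise. With $\pi_o=Mk_o/n_0\sim1/(4v_0K)$, we have
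\[
\pi_o(1-\pi_o)\le\nu_o(|v|=1)\le\nu_o(v\ne0)\le\pi_o,\qquad\nu_o(|v|>v_0)\le\pi_o^{v_0+1}=o(1/n).
\]
A node has type $(o,c,v)$, with label $c\in[K]$ and value $0<|v|\le v_0$, with probability $\nu_o(v)/4$. Otherwise it is null. Divide $[1/2,1]$ into $4v_0K$ equal intervals, one for each type. Place a node uniformly in the middle half of the interval of its type, or uniformly in $[0,1/2]$ if it is null. For large $n$ this defines a density $p\le2$.

Let $\psi_{oc}$ be the sum over $v$ of $v$ times the bump of type $(o,c,v)$. For vectors $w^1,\dots,w^K\in\{0,1\}^L$ with $k_3$ ones each, and $\Phi$ the standard normal distribution function, put
\[
f(x,y;z)=\Phi\Big(\zeta\sum_{c\le K}\{\psi_{1c}(x)\psi_{2c}(y)+\psi_{2c}(x)\psi_{1c}(y)\}\sum_{r\le L}w^c_r\chi_r(z)\Big).
\]
The family consists of all these pairs $(f,p)$. We have $|\partial_x^\alpha f|\lesssim\zeta K^\alpha$ and $|\partial_z^\beta f|\lesssim\zeta L^\beta$, and both vanish outside a set of measure $O(k_3/(KL))$. The stated derivative bounds follow from~\eqref{energy}.

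Define $g^c_{ijr}=v_iv_jw^c_r$ if $i$ and $j$ both have label $c$ and lie on opposite sides, and $g^c_{ijr}=0$ otherwise. For $z$ in the $r$th interval,
\[
f(x_i,x_j;z)=\tfrac12+\sum_cF^c_{ij}(z),\qquad F^c_{ij}(z)=\Phi\big(\zeta g^c_{ijr}\chi_r(z)\big)-\tfrac12 ,
\]
and at most one term is nonzero for each pair.

\emph{The test.} Suppose that an estimator has maximal risk $o(\Delta)$ along a subsequence. We detect a clique of size $d\kappa$ in a $d$-uniform hypergraph on $dN$ vertices. Step 1 is performed once. Steps 2--5 are run for every admissible list and every $n$ with $\lfloor n^{1/d_1}\rfloor=N$. The test rejects if any of these polynomially many runs rejects.

\emph{Step 1: Gaussian data.} Split the vertices into $d$ parts of size $N$, and keep the tensor of hyperedge indicators with one vertex in each part. Let $\phi_\mu$ be the $\mathcal N(\mu,1)$ density. Replace each one by a draw from $\phi_\mu$, and each zero by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$, obtained by rejection sampling. Since $\int(\phi_\mu-2\phi_0)_+=e^{-\Omega(\log^2N)}$, fair bits become standard normal variables, up to total variation $o(1)$ for the whole tensor.

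Reshape the result to size $n_0\times n_0\times L$, and permute the last index at random. We obtain slices $W_r$ which, under the null, consist of independent standard normal variables. Under the alternative they have additional mean $\mu\,w_r^1u_1u_2^\top$. Here $u_1,u_2,w^1$ are indicators of products of the clique's parts. With probability tending to one, the part sizes form an admissible list. In the run using that list, these vectors have $k_1,k_2,k_3$ ones, and $w^1$ is uniform among vectors with $k_3$ ones.

\emph{Step 2: nodes.} Draw $w^2,\dots,w^K$ uniformly and independently. Independently, each of $n$ nodes becomes a probe of side $1$ or of side $2$ with probability $1/4$ each, receives each type $(o,c,v)$ with $c\ge2$ with probability $\nu_o(v)/4$, and is otherwise null. A probe $i$ draws $y_i\in\R^{n_0}$, a sum of $M$ independent coordinate vectors with uniform indices and signs.

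In the correct run under the alternative, a probe of side $o$ has the unobserved value $v_i=y_i^\top u_o$, whose law is $\nu_o$. Regard it as having type $(o,1,v_i)$, or as null if $v_i=0$. Up to the event of probability $o(1)$ that some $|v_i|>v_0$, the types are i.i.d.\ with the law specified above and independent of the $w^c$.

\emph{Step 3: mixing.} Let $G_o$ have as rows the $y_i$ of the probes of side $o$. The matrix Bernstein inequality~\cite[Theorem 1.6]{Tropp} gives $\|G_o\|\lesssim\sqrt{M\log n}+\log n$ with probability $1-o(1)$. Abandon the run unless both $\|G_o\|^2\le M\log^3n$.

Form $G_1W_rG_2^\top/(M\log^3n)$ for each $r$. Its noise has covariance $\Sigma=(G_1G_1^\top\otimes G_2G_2^\top)/(M\log^3n)^2\preceq\mathrm{Id}$, which is known. Add independent Gaussian noise with covariance $\mathrm{Id}-\Sigma$, and give all remaining pairs independent standard normal entries. The resulting array, indexed by $i<j$ and $r$, has identity covariance and mean $\sqrt2\lambda g^1$. Under the null, read $g^1=0$. Add and subtract an independent standard normal array and divide by $\sqrt2$. This gives two conditionally independent arrays $S,S'$ with mean $\lambda g^1$ and identity covariance. Add the known array $\lambda\sum_{c\ge2}g^c$ to $S$.

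\emph{Step 4: networks.} Mark each triple $(i,j,l)$ independently with probability $\rho$. Abandon the run if some pair has more than $R$ marks in one of the $L$ intervals. As $L\lesssim s$, this has probability $o(1)$ by Chernoff's bound. For each $(i,j,r)$, take fresh standard normal $\xi_1,\dots,\xi_R$ with average $\bar\xi$. The variables $S_{ijr}/\sqrt R+\xi_h-\bar\xi$, $h\le R$, are independent normal variables with variance one and mean $\zeta\sum_cg^c_{ijr}$.

Give one of them to each marked $(i,j,l)$ with $z_l$ in the $r$th interval. Multiply it by $\chi_r(z_l)$, add independent $\mathcal N(0,1-\chi_r(z_l)^2)$ noise, and set $A_{ijl}=1$ if the result is positive. Set all other $A_{ijl}$ to zero. In the correct run, up to total variation $o(1)$, the networks follow the model $(f,p)$ with independent uniform $w^c$, and $S'$ is independent of them given the types and the $w^c$.

\emph{Step 5: validation.} Run the estimator and form $H=\hat f-\tfrac12-\sum_{c\ge2}F^c$, which is known to the test. Let $\bar H_{ijr}$ be the average of $H_{ij}$ over the $r$th interval. With $|\cdot|$ the Euclidean norm, reject if $\sum\bar H_{ijr}S'_{ijr}>|\bar H|\log n$.

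\emph{Error probabilities.} Under the null, $S'$ is standard normal and independent of $\bar H$. Each run rejects with probability at most $e^{-(\log n)^2/2}$, so the type I error tends to zero.

Under the alternative, consider the correct run with $n$ in the subsequence. We may assume that the model holds exactly. Let $\|\cdot\|$ be the norm in the risk, regard $g^1$ as an array of step functions, and write $H=F^1+E$. Here $E$ is the estimation error, so $\E\|E\|^2=o(\Delta)$. Let $E^c$ be its restriction to pairs with both labels equal to $c$. Permuting the labels, together with the $w^c$, preserves their joint law with the networks and leaves the target unchanged. Hence
\[
\E\|E^1\|^2=\frac1K\sum_c\E\|E^c\|^2=o(\Delta/K).
\]
With probability tending to one, each side has of order $n/K$ nodes with label $1$. Then $\|g^1\|^2\asymp k_3/(K^2L)$, and $\zeta^2\|g^1\|^2\asymp\Delta/K$ by~\eqref{energy}. The definition of $F^1$ gives $\langle F^1,g^1\rangle\gtrsim\zeta\|g^1\|^2$ and $\|F^1\|\lesssim\zeta\|g^1\|$. By Markov's inequality, with probability tending to one,
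\[
\langle H,g^1\rangle\ge\langle F^1,g^1\rangle-\|E^1\|\,\|g^1\|\gtrsim\zeta\|g^1\|^2,\qquad
\|H\|\lesssim\sqrt K\,\zeta\|g^1\| .
\]
Averaging over intervals preserves this inner product and does not increase the norm. So the cosine between $\bar H$ and $g^1$ is $\gtrsim K^{-1/2}\ge n^{-1/4}$. Moreover,
\[
\lambda^2|g^1|^2\asymp\frac{n^2k_3}{K^2M^2\log^8n}\asymp\frac{\kappa^d}{\log^8n}\gtrsim\frac{n^{1-2\varepsilon}}{\log^8n}.
\]
Thus $\sum\bar H_{ijr}S'_{ijr}/|\bar H|$ is conditionally normal with variance one and mean $\gtrsim n^{1/4-\varepsilon}/\log^4n$. The type II error tends to zero along the subsequence, contradicting $\mathrm{PC}_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
If $e_*\ge\eor$, apply Theorem~\ref{th:stat}. Otherwise $be_*/2\le\gamma$ by~\eqref{regime}. In Proposition~\ref{pr:reduction}, take $k\le\min(ae_*/2,1/2)$ and $d_2/d_1\le be_*/2$, each within $\varepsilon$ of its bound. For $\beta=\infty$ take $d_1=1$ and $d_2=0$, so that $d=2$. By~\eqref{balance},
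\[
n^{-e_*-C\varepsilon}\lesssim\Delta=o(n^{-e_*}),
\]
with $C$ depending only on $\gamma$. Also $K^{2\alpha}\le n^{e_*}$, and $L^{2\beta}\le n^{e_*}$ when $\beta<\infty$. The family therefore lies in $\mathcal F(\alpha,\beta)$ for large $n$. Since $\varepsilon$ can be arbitrarily small, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
The class is contained in $\mathcal F(\alpha,\infty)$ and contains the functions used for the lower bounds of Theorem~\ref{th:stat}. Only the computational lower bound needs a proof. Apply Proposition~\ref{pr:reduction} with $d_1=1$, $d_2=0$, and $k$ slightly below $\min\{(1+\gamma)/(2\alpha+2),1/2\}$. Then $K^{2\alpha+1}\Delta\to0$, so the family lies in the class. No polynomial-time estimator can therefore have an exponent larger than
\[
\max\Big\{\frac{(1+\gamma)(2\alpha+1)}{2\alpha+2},\ \gamma+\frac12\Big\}.
\]
The first entry is smaller than $\eor=\alpha(2+\gamma)/(\alpha+1)$ when $\gamma<2\alpha-1$, and the second when $\gamma<(3\alpha-1)/2$. As $(3\alpha-1)/2\le2\alpha-1$, the claim follows.
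\end{proof}

\end{document}
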